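# How Fast Can a "Theory of Preferences" Learn? Sharp Asymptotics in Two-Stage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first mover observes error-free choices by an opponent in uniformly drawn two-stage games built from $N$ outcomes. He must then make the subgame perfect choice in a new game with probability $1-\varepsilon$, whatever the opponent's strict preferences. Kimbrough, Robalino and Robson bound the number of examples he needs up to unmatched functions of $\varepsilon$. We determine this number to leading order when $\varepsilon\to0$ and $N\varepsilon\to\infty$. With two actions per node, it is $N^4\ln(1/\varepsilon)$ for naive strategies and $\frac14N^2\ln(1/\varepsilon)$ for strategies that remember pairwise choices. For the best strategy that exploits transitivity it is $\frac{5\kappa}{27}N/\varepsilon$, and no strategy of any kind does better. The constant $\kappa\in[3/4,1]$ is the limit of an explicit recursion. The result extends to any fixed number of actions for the first mover. We also show that a player who deduces what transitivity implies, and is otherwise pessimistic, needs at least of order $N\ln N$ examples for any fixed $\varepsilon<1/3$.

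## 1. Introduction

A player has a *theory of preferences* if he explains an opponent's choices by a stable ranking of outcomes. He can then carry what he has seen in one game over to another. Robalino and Robson (2016) give an evolutionary account of this capacity. Kimbrough, Robalino and Robson (2017), henceforth KRR, measure its value by the number of examples it saves.

KRR compare three types. A naive player remembers whole games, a *ToP* player remembers pairwise choices, and a *ToP\** player also knows that preferences are transitive. Their Proposition 1 places the number of examples needed between $N^\alpha L(\varepsilon)$ and $N^\alpha U(\varepsilon)$, with $\alpha=4,2,1$ respectively. The function $U$ is unspecified, and $L$ never exceeds $1/128$.

We close this gap, including the leading constant, when $\varepsilon\to0$ and $N\varepsilon\to\infty$. In KRR's game the least number of examples with which any strategy can learn is

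$$(1+o(1))\,\frac{5\kappa}{27}\cdot\frac N\varepsilon .$$

The factor $\kappa$ measures how precisely comparisons locate an outcome in the opponent's ranking. The factor $5/27$ is strategic. Misjudging her choice between two outcomes matters only if the first mover's alternative lies between them in his own ranking, so some opponents are harder to play against than others. The hardest one that we construct is fondest of the outcomes he finds middling, and least fond of his best and worst.

This asymmetry is the main obstacle. An opponent's ranking might be interleaved with the first mover's so finely that his mistakes fall mostly on the pairs that matter. We rule this out by proving that the limiting probability of a mistake, as a function of distance in her ranking, is positive definite.

We also correct one point. KRR state their linear upper bound for every *ToP\** strategy, but it fails for one of the strategies that they suggest.

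### 1.1. Related Literature

Kalai (2003) shows that rational choice is learnable from a number of examples linear in $N$, and KRR build on his result. Combined with the general prediction bound of Haussler, Littlestone and Warmuth (1994), it shows that some strategy learns from $O(N/\varepsilon)$ examples. That order of magnitude is therefore not new.

Work on ranking from random comparisons counts all misordered pairs equally. Wauthier, Jordan and Jojic (2013) reach any fixed accuracy with linearly many comparisons. Mao, Weed and Rigollet (2018) find the minimax rate for noisy comparisons up to constant factors. Our preliminary sorting step adapts their approach of counting permutations by inversions. Under their loss, symmetry makes a uniformly random ranking least favorable. The game has no such symmetry.

Cantwell and Moore (2022) derive belief propagation equations for rankings. Recursion (1) below is their equation, placed on a Poisson tree over the real line. Tracking such messages in distribution, and revealing side information to bound errors, are standard methods (Mézard and Montanari, 2009). The use of the FKG inequality for linear extensions goes back to work such as Shepp (1982). Bounding learning curves by entropy follows Haussler, Kearns and Schapire (1994). Proposition 2 rests on the sparseness of the transitive closure of a random order, studied by Pittel and Tungol (2001).

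What we add is the exact asymptotic value of the strategic problem against the worst opponent.

## 2. Theoretical Considerations

There is a set $Z$ of $N$ outcomes. Players 1 and 2 have one-to-one utility functions $u_1$ and $u_2$ on $Z$, and Player 1 knows only $u_1$. He selects one of $k\ge2$ subgames, and Player 2 then selects one of the two outcomes in that subgame. The set of games $G$ consists of all $2k$-tuples of distinct outcomes. We hold $k$ fixed. KRR's model is the case $k=2$.

Player 1 first sees a history $h$ of $M$ *examples*. Each is an independent uniform draw from $G$, together with Player 2's preferred outcome in every subgame. He then faces an independent uniform terminal game $g$, in which his strategy chooses $\sigma(h,g)$.

### 2.1. Strategies

The three classes are those of KRR.

**Definition 1.** *A naive strategy makes the subgame perfect choice if $g$ appears in $h$. Otherwise its choice depends only on $g$.*

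**Definition 2.** *A ToP strategy best responds to a forecast of Player 2's choices, breaking ties by a fixed rule. For a pair that appears in $h$, the forecast is the observed choice. For any other pair it is a default, possibly mixed, that does not depend on $h$.*

**Definition 3.** *A strategy is ToP\* if, for each $(h,g)$, its choice is a best response to some strict ordering consistent with $h$.*

The ordering in Definition 3 may depend on $g$.

### 2.2. Learning

Let $R(\sigma,u_2)$ be the probability that $\sigma(h,g)$ is not the subgame perfect choice.

**Definition 4.** *A strategy learns from $M$ examples, with error $\varepsilon$, if $R(\sigma,u_2)\le\varepsilon$ for every $u_2$.*

Two constants enter the result. For the first, set

$$V(t)=\begin{cases}\frac14-\frac34\left(t-\frac12\right)^2,&\frac16\le t\le\frac56,\\[2pt] \sqrt{\min(t,1-t)/6},&\text{otherwise,}\end{cases}\qquad \gamma_k=\int_0^1V(t)\,d(t^{k-1}).$$

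In particular $\gamma_2=\frac4{27}+\frac1{27}=\frac5{27}$.

For the second, define random distribution functions $F_r$, starting from $F_0=\mathbf 1_{[0,\infty)}$. Take a unit-rate Poisson process $(y_j)$ on $\mathbb R$ and independent copies $F_r^j$ of $F_r$. Let $F_{r+1}$ have density

$$f_{r+1}(t)\ \propto\ \prod_{y_j<0}F_r^j(t-y_j)\prod_{y_j>0}\bigl(1-F_r^j(t-y_j)\bigr).\tag{1}$$

This is the belief about an outcome located at $0$ that has been compared with imperfectly located outcomes at the points $y_j$. Given two independent copies of $f_r$, let $W_r$ be the median of the difference of independent draws from them. Put

$$\kappa_r=\mathbb E|W_r|,\qquad \kappa=\lim_{r\to\infty}\kappa_r .$$

Lemma 5 shows that $3/4=\kappa_1\le\kappa_2\le\dots\le\kappa\le1$. It also bounds $\kappa-\kappa_r$ by a vanishing quantity obtained from the same recursion.

The main result is proved in Appendices A–C.

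**Proposition 1.** *Fix $k\ge2$, and let $\varepsilon\to0$ and $N\varepsilon\to\infty$. The least number of examples needed to learn with error $\varepsilon$ is*

1. *$(1+o(1))\,N^{2k}\ln(1/\varepsilon)$ for every naive strategy;*
2. *$(1+o(1))\,\frac{1}{2k}N^2\ln(1/\varepsilon)$ for every ToP strategy;*
3. *$(1+o(1))\,\gamma_k\kappa\,N/\varepsilon$ for the best ToP\* strategy, and also for the best of all strategies, including randomized ones.*

The strategy behind part 3 uses a small share of the examples to sort the outcomes roughly into blocks. It uses the rest for Bayesian inference within each block. The word "best" cannot be dropped.

**Proposition 2.** *Let $k=2$. Consider a ToP\* strategy that expects Player 2 to minimize Player 1's payoff whenever $h$ implies no preference between any two outcomes of $g$. If $u_2=u_1$ and $M\le\frac15N\ln N$, then $R(\sigma,u_2)\ge\frac13-o(1)$ as $N\to\infty$.*

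The proof is in Appendix D. KRR mention this pessimistic default after their Definition 3, so their linear upper bound needs a restriction. PAC theory controls a consistent ordering selected before $g$ is drawn. It does not control an arbitrary one selected afterwards.

## 3. Conclusions

When $1/N\ll\varepsilon\ll1$, the number of examples needed by each of KRR's types is now determined to leading order, and the best *ToP\** strategy is optimal among all strategies. With linearly many examples, transitivity implies almost no comparisons outright. Its value lies in making most of them highly predictable.

We have not found a closed form for $\kappa$ or the exact constant at a fixed $\varepsilon$. We also leave open whether the optimum is attained by a strategy that commits to one ordering before seeing the terminal game.

# Appendices

## A. Proof of Proposition 1

**Parts 1 and 2.** Let $s=(1-1/|G|)^M$ for a naive strategy and $s=(1-k/\binom N2)^M$ for a *ToP* strategy. This is the probability that a given game, or a given pair, is unfamiliar. The error is at most $ks$.

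Conversely, as in KRR, consider games in which one subgame contains Player 1's best and worst available outcomes. These have probability $1/(2k-1)$, and he should enter that subgame exactly when Player 2 would pick the best. Draw her ordering uniformly. If the game, or respectively that pair, is unfamiliar, her pick is a fair coin independent of his choice. The worst-case error is thus at least $s/(4k-2)$. Solving for $M$ gives both parts.

**Part 3.** Any strategy can be made *ToP\** without increasing its error. Whenever its choice is a best response to no consistent ordering, that choice is certainly wrong and can be replaced.

The minimax error $R^*=\inf_\sigma\max_{u_2}R(\sigma,u_2)$ is nonincreasing in $M$. It therefore suffices to prove $R^*\sim\gamma_k\kappa N/M$, using a pure strategy for the upper bound, when

$$M/N\to\infty,\qquad M/N^2\to0 .$$

We assume these limits for the rest of this appendix.

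Both bounds use an auxiliary problem. There are $n$ uniformly ordered items, and $m$ independent uniform pairs are compared. The *Bayes rule* predicts the more probable order of each pair. Let $e_n$ be its error probability on a fixed pair of items. Let $K_{ij}$ be the probability that it errs or faces a tie on the items of true ranks $i$ and $j$. By symmetry, $K_{ij}$ is unchanged by conditioning on the true order.

**Lemma 1.** *There is a function $\delta(c)$, tending to $0$ as $c\to\infty$, with the following properties. If $n\to\infty$ and $2m/n\to c>0$, then for all large $n$:*

*(a) $c\,e_n\ge\kappa-\delta(c)$;*

*(b) for every $A\subseteq\{1,\dots,n\}$, with $\alpha=|A|/n$,*

$$\frac c{n^2}\sum_{i\in A,\ j\notin A}K_{ij}\le\kappa\,\alpha(1-\alpha)+\delta(c).$$

The proof is in Appendix B. The function $V$ arises as follows.

**Claim 1.** *$V(t)$ is the maximum of $\int_0^1\alpha(1-\alpha)\,dx$ over measurable $\alpha:[0,1]\to[0,1]$ with $\int_0^12x\alpha(x)\,dx=t$. There are maximizers $\alpha^*(x,t)$ that form a continuous distribution function in $t$ for each $x>0$.*

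*Proof.* The expression $\alpha(1-\alpha)+2\lambda x\alpha$ is maximized pointwise by truncating $\frac12+\lambda x$ to $[0,1]$. For $|\lambda|\le\frac12$ this gives $t=\frac12+\frac23\lambda$ and value $\frac14-\frac13\lambda^2$. For $\lambda=\pm1/(2s)$ with $0<s<1$, it gives $\min(t,1-t)=s^2/6$ and value $s/6$. Finally, $t$ increases continuously from $0$ to $1$ as $\lambda$ runs through $\mathbb R$. ∎

For a given $u_2$, name the outcomes $1,\dots,N$ in increasing order of $u_2$. Player 2 selects $i$ from a uniform pair with probability $\nu_i=(i-1)/\binom N2$. Put

$$\Phi_i=\sum_{j:\,u_1(j)\le u_1(i)}\nu_j .$$

Call a subgame $\{i,j\}$ *pivotal* if Player 1's best payoff from the other subgames, given Player 2's true choices, lies between $u_1(i)$ and $u_1(j)$. Given $\{i,j\}$, this has probability

$$|\Phi_i^{k-1}-\Phi_j^{k-1}|+O(1/N).\tag{2}$$

We take the upper bound first.

**Lemma 2.** *$\limsup MR^*/N\le\gamma_k\kappa$.*

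*Proof.* Fix a small $\eta>0$ and then a large $B$. Set

$$n=\lceil BN^2/M\rceil,\qquad c=2kB(1-2\eta),\qquad m=\lfloor cn/2\rfloor .$$

Then $n\to\infty$ and $n/N\to0$.

*Step 1: rough sorting.* Take the first comparison from each of the first $\lceil\eta M\rceil$ examples. Choose an ordering consistent with these and cut it into $Q=\lfloor N/n\rfloor$ consecutive blocks of size $n$ and a remainder. Let $\hat b(i)$ be the block of $i$, let $b(i)=\lceil i/n\rceil$, and write

$$T=\#\{i<j:\hat b(i)>\hat b(j)\}=\tau N^3/M,\qquad \Delta=\sum_i|\hat b(i)-b(i)| .$$

We show that $\tau<\eta$ except with probability $o(N/M)$.

Fix a possible assignment $\hat b$. Let $\pi(i)$ be the rank of $i$ when outcomes are sorted by $(\hat b(i),i)$. Then $\hat b=b\circ\pi$, and $\pi$ has $T$ inversions. The Diaconis–Graham (1977) inequality states that $\sum_i|\pi(i)-i|\le2T$.

Let $w=n/\sqrt B$. An outcome with $|\pi(i)-i|\ge w$ contributes at most $2|\pi(i)-i|/w$ to $\Delta$. Any other contributes at most $1$, and does so only if it lies within $w$ of a multiple of $n$. Hence

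$$\Delta\le 4T/w+3N/\sqrt B\le(4\tau+3)N/\sqrt B .$$

The assignment is consistent with the comparisons with probability at most $(1-T/\binom N2)^{\eta M}\le e^{-2\eta\tau N}$. With $\beta=\eta\sqrt B/(4+3/\eta)$, a union bound gives

$$\mathbb P(\tau\ge\eta)\le e^{-\eta^2N}\sum_{\hat b}e^{-\beta\Delta}\le e^{-\eta^2N}\coth(\beta/2)^N .$$

For large $B$ this is at most $e^{-\eta^2N/2}=o(N/M)$. Condition from now on on an assignment with $\tau<\eta$.

*Step 2: the strategy.* For each full block, consider the remaining examples that have exactly one subgame inside it. These supply independent uniform pairs from the block. Their number is binomial with mean asymptotic to $(1-\eta)kBn$, so it is at least $m$ with probability $1-o(1)$. Apply the Bayes rule to the first $m$.

Predict pairs from different blocks by $\hat b$, and predict arbitrarily in all cases not yet covered. Player 1 best responds to these predictions.

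*Step 3: its error.* A prediction across blocks is wrong in $g$ with probability at most $kT/\binom N2\le3k\eta N/M$. The probability that two subgames each lie within a block, or that one lies within the remainder, is $O(n^2/N^2)=o(N/M)$. Blocks with too few comparisons contribute $o(n/N)=o(N/M)$.

Any other mistake requires a pivotal subgame inside a full block on which the Bayes rule errs. Let $\alpha_b(t)$ be the fraction of block $b$ with $\Phi_i\le t$. The main term of (2) is the integral, against $d(t^{k-1})$, of the indicator that $t$ separates $\Phi_i$ from $\Phi_j$. Applying Lemma 1(b) for each $t$ bounds the remaining error by

$$\frac{kQn^2}{c\binom N2}\left[\kappa\int_0^1\frac1Q\sum_b\alpha_b(t)(1-\alpha_b(t))\,d(t^{k-1})+\delta(c)\right]+o(N/M).\tag{3}$$

The factor in front is asymptotic to $N/((1-2\eta)M)$.

By the definition of $\Phi$, we have $\sum_{\Phi_i\le t}\nu_i=t+O(1/N)$. Replacing $\nu_i$ by $\nu_{\pi(i)}$ changes this sum by $O(T/N^2)=o(1)$. So the step function $\alpha$ equal to $\alpha_b(t)$ on $((b-1)/Q,b/Q]$ satisfies $\int2x\alpha\,dx=t+o(1)$, uniformly in $t$. By Claim 1 and the continuity of $V$, the integral in (3) is at most $\gamma_k+o(1)$.

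All these estimates are uniform in $u_2$. Therefore

$$\limsup \frac MNR^*\le3k\eta+\frac{\gamma_k\kappa+\delta(c)}{1-2\eta}.$$

Let $B\to\infty$ and then $\eta\to0$. ∎

The lower bound completes the proof of Proposition 1.

**Lemma 3.** *$\liminf MR^*/N\ge\gamma_k\kappa$.*

*Proof.* Keep $n$ and $Q$ as above, but now set $c=2kB(1+2\eta)$. We construct a prior over $u_2$.

Form $Q$ blocks of $n$ slots and a final remainder. Give each slot in block $b$ an independent label with distribution function $\alpha^*(b/Q,\cdot)$, using $\alpha^*(1,\cdot)$ for the remainder. Place the outcomes in the slots so that $u_1$ increases with the label. Player 2 ranks the blocks in increasing order, and orders each block uniformly and independently.

Write $t_i$ for the label of outcome $i$. Whatever the orders within blocks, an outcome in block $b$ has $\nu_i=2(b/Q+o(1))/N$. Since $\int2x\alpha^*(x,t)\,dx=t$, the law of large numbers and monotonicity in $t$ give $\max_i|\Phi_i-t_i|\to0$ in probability. A second use of the law of large numbers gives

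$$\frac1{Qn^2}\sum_{b\le Q}\ \sum_{\{i,j\}\subset b}|\Phi_i^{k-1}-\Phi_j^{k-1}|\ \longrightarrow\ \int_0^1\!\!\int_0^1\alpha^*(1-\alpha^*)\,dx\,d(t^{k-1})=\gamma_k .\tag{4}$$

Fix labels along which (4) holds, and tell Player 1 the blocks.

Examples can be generated from independent uniform ordered pairs by taking $k$ at a time and discarding groups that overlap. Except with probability $e^{-\Omega(M)}=o(N/M)$, this uses at most $\lceil(1+\eta)kM\rceil$ pairs. We may therefore give Player 1 that many independent comparisons instead.

With probability $1-o(1)$, at most $cn/2$ of them fall inside a given block. The others say nothing about its internal order. By Lemma 1(a), any prediction for a given pair in a full block errs with probability at least $(\kappa-\delta(c)-o(1))/c$.

Suppose that exactly one subgame of $g$ lies within a block, and that it is pivotal. This event does not depend on the orders within blocks, and on it a correct choice requires a correct prediction for that pair. Given the pair, the other subgames all cross blocks with probability $1-o(1)$. By (2) and (4), the average error under the prior is at least

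$$\frac{kQn^2}{c\binom N2}\bigl(\gamma_k(\kappa-\delta(c))-o(1)\bigr)=\frac NM\left(\frac{\gamma_k(\kappa-\delta(c))}{1+2\eta}-o(1)\right).$$

Let $B\to\infty$ and then $\eta\to0$. ∎

## B. Proof of Lemma 1

Generate the order from independent uniform *positions* $X_1,\dots,X_n\in[0,c]$. Let $\mathcal D$ denote the comparisons, viewed as a directed graph. Let $\mathcal F_r$ consist of $\mathcal D$ and the positions of all items at undirected graph distance at least $r$ from $\{1,2\}$. Put

$$p=\mathbb P(X_1<X_2\mid\mathcal D),\qquad p^{(r)}=\mathbb P(X_1<X_2\mid\mathcal F_r).$$

### B.1. Distant positions are of little use

We use the following result (Preston, 1974; Karlin and Rinott, 1980).

**Theorem 1.** *Suppose probability densities on $\mathbb R^d$ satisfy $\mu_1(x\wedge y)\mu_2(x\vee y)\ge\mu_1(x)\mu_2(y)$ for all $x,y$. Then $\int\psi\mu_1\le\int\psi\mu_2$ for every bounded measurable nondecreasing $\psi$. If the hypothesis holds with $\mu_1=\mu_2$, any two such functions have nonnegative covariance.*

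**Lemma 4.** *For all $n$, $m$ and $r\ge1$, $\ \mathbb E|p-p^{(r)}|\le3r^{-1/4}$.*

*Proof.* Rescale so that $c=1$, and condition on $\mathcal D$. The positions are uniform on an open polytope that is closed under $\wedge$ and $\vee$. Bounded functions that are nondecreasing on it therefore have nonnegative covariance.

Let $\psi$ be nondecreasing on $\mathbb R^2$, with $\psi(x+d,x'+d)=\psi(x,x')+d$. Then $x+x'-\psi$ is also nondecreasing. The variable $\Psi_r=\mathbb E[\psi(X_1,X_2)\mid\mathcal F_r]$ depends only on the vector $y$ of positions in the set $S_r$ of items at distance exactly $r$.

Given $y$, the interior positions are uniform on a set $P_y$. This set is defined by their comparisons with each other and by an upper and a lower bound on each coordinate. Suppose $y\le y'$, and let $d=\max_j(y'_j-y_j)$. Every bound defining $P_{y'}$ is at most the corresponding bound for the translate $P_y+d\mathbf 1$. Theorem 1 applies to these two uniform distributions and gives $\Psi_r(y')\le\Psi_r(y)+d$.

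It follows that $\sum_{j\in S_r}X_j-\Psi_r$ is nondecreasing. Hence, conditionally on $\mathcal D$,

$$\operatorname{Var}\Psi_r=\operatorname{Cov}(\psi,\Psi_r)\le\operatorname{Cov}\Bigl(\psi,\sum_{j\in S_r}X_j\Bigr)\le\operatorname{Cov}\Bigl(X_1+X_2,\sum_{j\in S_r}X_j\Bigr).$$

The left side is nonincreasing in $r$, the sets $S_r$ are disjoint, and all coordinates have nonnegative covariance. Summing gives

$$r\operatorname{Var}(\Psi_r\mid\mathcal D)\le\operatorname{Cov}\Bigl(X_1+X_2,\sum_{j=1}^nX_j\Bigm|\mathcal D\Bigr).$$

The sum of all positions is independent of their order, and so of $\mathcal D$. The right side therefore has mean $2/12$. Thus $\mathbb E|\Psi_r-\mathbb E[\psi\mid\mathcal D]|\le(6r)^{-1/2}$.

Apply this to $\psi_1=x'$ and $\psi_2=x'+\min\{(x-x')_+,\eta\}$. The function $(\psi_2-\psi_1)/\eta$ is within $\eta$ of $\mathbf 1\{x>x'\}$ in $L^1$. So $\mathbb E|p-p^{(r)}|\le2\eta+2/(\eta\sqrt{6r})$. Take $\eta=r^{-1/4}$. ∎

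### B.2. Trees

Consider two independent trees whose roots are uniform on $[0,c]$. Each vertex has children at the points of an independent unit-rate Poisson process on $[0,c]$, listed in random order. An observer sees the trees, the comparison along each edge, and all positions at depth at least $r$. Let $p_{r,c}$ be his posterior probability that the first root is the lower.

When $2m/n\to c$, the depth-$r$ neighborhoods of items 1 and 2 converge in total variation to two independent Poisson($c$) branching trees. Positions are independent of the undirected graph. Hence $p^{(r)}\to p_{r,c}$ in total variation, jointly with the root positions. By Bayes' rule, each root's posterior is given by recursion (1), with positions and densities restricted to $[0,c]$.

To pass to the line, build the tree with children on all of $\mathbb R$. Deleting the vertices outside $[0,c]$, with their descendants, recovers the tree above. From a vertex at depth $r-s$, follow the nearest lower child for $s$ generations, and likewise the nearest higher child. Call the interval between the two endpoints its *reach*. The reach extends a Gamma($s$) distance on each side.

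By induction, in both trees a vertex's density is supported in its reach. A child whose reach misses its parent's contributes the factor $1$ there. Reaches have finite mean length, so only finitely many children matter. Induction also shows that each density is positive near the true position and is log-concave, since integrals and products preserve log-concavity. Thus (1) is well defined, and $f_r$ is Lipschitz for $r\ge2$.

Only finitely many vertices matter in all. So there is an almost surely finite $\xi$ such that a root at $x\in[\xi,c-\xi]$ has posterior exactly $f_r(\cdot-x)$.

On $[0,c]$, the true position is distributed according to the posterior. Letting $c\to\infty$ gives

$$\mathbb E\,\Psi(f_r)=\mathbb E\int\Psi(f_r(\cdot+t))f_r(t)\,dt\tag{5}$$

for bounded measurable functionals $\Psi$, and then for nonnegative ones.

Let $f,\tilde f$ be the two copies that define $W_r$. Let $\phi$ be the density of the difference of draws from them, recentered to have median $0$. By (5), $-W_r$ has density $\mathbb E\phi$. Exchanging the copies shows that $W_r$ is symmetric.

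Write $F_\phi$ for the distribution function of $\phi$, and set

$$I=\phi\circ F_\phi^{-1},\qquad a=\frac1{2\phi(0)},\qquad K_r(u)=\mathbb P(W_r\ge|u|).$$

The function $I$ is concave because $\phi$ is log-concave. The kernel $K_r$ is continuous and has integral $\kappa_r$.

For roots at $x,x'$ far enough from the endpoints, $p_{r,c}=F_\phi(x'-x-W_r)$. Wherever the roots lie, the observer knows their order unless their reaches meet. That event has probability $\mathbb P(\mathrm{Gamma}(2r)\ge|x-x'|)$, which is integrable in $x-x'$. Dominated convergence now yields two limits as $c\to\infty$.

First, for bounded measurable $\Lambda$ with $\Lambda(0)=\Lambda(1)=0$,

$$c\,\mathbb E\Lambda(p_{r,c})\to\langle\Lambda\rangle_r:=\mathbb E\int_0^1\frac{\Lambda(t)}{I(t)}\,dt .\tag{6}$$

Second, if $K_{r,c}(x,x')$ is the probability that the observer errs or faces a tie,

$$\frac1c\iint_{[0,c]^2}|K_{r,c}(x,x')-K_r(x-x')|\,dx\,dx'\to0 .\tag{7}$$

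Now let $\Lambda$ also be continuous and concave. More information lowers the mean of $\Lambda$, so $\langle\Lambda\rangle_r$ is nondecreasing in $r$.

In the model on $[0,jc]$, reveal which of $j$ equal cells contains each vertex. With probability $1/j$ the roots share a cell, and the problem reduces to the model on $[0,c]$. Hence $c\,\mathbb E\Lambda(p_{r,c})\le jc\,\mathbb E\Lambda(p_{r,jc})$. Letting $j\to\infty$ bounds the left side by $\langle\Lambda\rangle_r$. Together with Lemma 4, this gives

$$\mathbb E\Lambda(p_{r,c})\le\liminf_n\mathbb E\Lambda(p)\le\limsup_n\mathbb E\Lambda(p)\le\frac1c\sup_s\langle\Lambda\rangle_s .\tag{8}$$

### B.3. The constant

Let $\Lambda_0(t)=\min(t,1-t)$, so that $\langle\Lambda_0\rangle_r=\mathbb E\int|u|\phi(u)\,du=\kappa_r$. Let $H$ be binary entropy in natural units, and put $J_r=\langle H\rangle_r$.

**Lemma 5.** *We have $J_r\uparrow2$, $\mathbb Ea\le2$, and $3/4=\kappa_1\le\kappa_r\uparrow\kappa\le1$. For every $C\ge2$,*

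$$\kappa-\kappa_r\le C(2-J_r)+\frac2{3C^2}.$$

*Proof.* Let $\mathcal H$ be the entropy of the $m$ answers given the pairs asked. An acyclic orientation is determined by its out-degrees, as one sees by removing sinks in turn. With degrees $d_i$, there are thus at most $\prod_i(1+d_i)\le(1+2m/n)^n$ possible answer vectors.

In the other direction, put $s=\exp(-m/\binom n2)$. The expected number of consistent orderings is at most $\sum_\pi s^{\mathrm{inv}(\pi)}\le(1-s)^{-n}$, where $\mathrm{inv}$ counts inversions. Jensen's inequality gives $\mathcal H\ge\ln n!+n\ln(1-s)$. Hence

$$\ln c-1-o(1)\le\mathcal H/n\le\ln(1+c)+o(1).$$

By the chain rule, $\mathcal H$ is the sum of $\mathbb EH(p)$ over sample sizes $0,\dots,m-1$. Fatou's lemma in both directions and (8) give

$$\frac12\int_0^c\mathbb EH(p_{r,v})\,dv\le\ln(1+c),\qquad \ln c-1\le\frac12\int_0^c\min\Bigl\{1,\frac{\sup_rJ_r}v\Bigr\}dv .$$

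Let $c\to\infty$. By (6), the first inequality gives $J_r\le2$. The second gives $\sup_rJ_r\ge2$.

The function $1/I(t)+1/I(1-t)$ is convex and symmetric. It is therefore nonincreasing on $(0,\frac12]$, with final value $4a$. Since $\int_0^{1/2}H=\frac14$, we get $\mathbb Ea\le J_r\le2$. On this interval $H(t)-2t$ has integral zero and changes sign once, from positive to negative. Hence $2\kappa_r\le J_r\le2$.

The density $f_1$ is uniform on $[-E_1,E_2]$, where $E_1,E_2$ are independent unit exponentials. So $W_1$ is a difference of two independent Laplace variables of scale $\frac12$, and $\kappa_1=\frac34$.

Concavity gives $I(t)\ge\phi(0)/2$ on $[\frac14,\frac34]$, and hence

$$\mathbb E[1/I(t)]\le8\qquad(\tfrac14\le t\le\tfrac34).\tag{9}$$

Let $\Theta=\min\{CH-\Lambda_0,\ C\ln2-\frac12\}$. This is concave on each half of $[0,1]$ and constant near $\frac12$, so it is concave. With $d=|t-\frac12|$, the inequality $H\le\ln2-2d^2$ gives $0\le CH-\Lambda_0-\Theta\le(d-2Cd^2)_+$. For $s\ge r$, (9) then yields

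$$CJ_s-\kappa_s\ge\langle\Theta\rangle_s\ge\langle\Theta\rangle_r\ge CJ_r-\kappa_r-\frac2{3C^2}.$$

Let $s\to\infty$. ∎

### B.4. Completing the proof

Part (a) of Lemma 1 follows from (6) and (8) with $\Lambda=\Lambda_0$. Part (b) needs the next result, which is proved in Appendix C.

**Lemma 6.** *For $r\ge2$, the Fourier transform of $K_r$ is nonnegative.*

Fix $r\ge2$ and $0<\eta\le\frac14$. Let $D$ be the event $(p-\frac12)(p^{(r)}-\frac12)\le0$. Since $p=\mathbb E[p^{(r)}\mid\mathcal D]$,

$$\mathbb E\Lambda_0(p)-\mathbb E\Lambda_0(p^{(r)})=\mathbb E\Bigl[|p^{(r)}-\tfrac12|-\operatorname{sgn}(p-\tfrac12)(p^{(r)}-\tfrac12)\Bigr]\ge\mathbb E\bigl[|p^{(r)}-\tfrac12|\mathbf 1_D\bigr].$$

Split $D$ according to whether $|p^{(r)}-\frac12|\le\eta$. Then (6), (8) and (9) give

$$\limsup_{c\to\infty}\limsup_{n\to\infty}c\,\mathbb P(D)\le\frac{\kappa-\kappa_r}\eta+16\eta .\tag{10}$$

The sum in Lemma 1(b), divided by $n(n-1)$, is the probability that item 1 has rank in $A$, item 2 does not, and the Bayes rule errs or ties on them. Outside $D$, the rule based on $p^{(r)}$ then errs too.

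Condition on the positions and ranks of items 1 and 2. The fractions of items in the three intervals cut out by $X_1,X_2$ converge in probability to the relative lengths of those intervals. Any fixed number of other positions are therefore still asymptotically independent and uniform, in total variation. So the conditional probability that $p^{(r)}$ errs or ties is $K_{r,c}(X_1,X_2)+o(1)$ in $L^1$.

Now apply (7). Since $K_r$ is continuous, we may also replace each position by $c/n$ times its rank. Let $\tilde A$ be the union of the cells $(c(i-1)/n,ci/n]$ for $i\in A$. We obtain

$$\frac c{n^2}\sum_{i\in A,\,j\notin A}K_{ij}\le c\,\mathbb P(D)+\frac1c\int_{\tilde A}\int_{[0,c]\setminus\tilde A}K_r(x-x')\,dx'\,dx+o(1).\tag{11}$$

Here $o(1)$ vanishes uniformly in $A$ as $n\to\infty$ and then $c\to\infty$.

Write $\mathbf 1_{\tilde A}=\alpha+\chi$ on $[0,c]$, with $\chi=0$ elsewhere. Put $v(x)=\int_0^cK_r(x-x')\,dx'\le\kappa_r$. The double integral in (11) equals

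$$\alpha(1-\alpha)\int_0^cv+(1-2\alpha)\int_0^c\chi v-\iint K_r(x-x')\chi(x)\chi(x')\,dx\,dx' .$$

The first term is at most $c\kappa\alpha(1-\alpha)$. Since $\int\chi=0$ and $|\chi|\le1$, the second is at most $\int_0^c(\kappa_r-v)=o(c)$. The last integral is nonnegative by Lemma 6 and Plancherel's theorem.

Insert (10), and let $r\to\infty$ and then $\eta\to0$. This proves Lemma 1. ∎

## C. Proof of Lemma 6

The transform of $K_r$ at $\omega>0$ is $\omega^{-1}\mathbb E\sin(\omega|W_r|)$. Log-concavity alone does not make this nonnegative. We bound the contribution of each realization of $\phi$ and then average, using three moment estimates.

**Claim 2.** *For $r\ge2$, we have $\mathbb Ea\le2$, $\ \mathbb E[1/a]\le1$, and $(\mathbb E\|f_r\|_\infty)^2\le0.641$.*

*Proof.* The first bound is in Lemma 5.

Both $\mathbb E\|f_r\|_\infty$ and $\mathbb E\|\phi\|_\infty$ are nonincreasing in $r$. To see this, note that on $[0,c]$ the posterior at depth $r+1$ is a conditional expectation of the posterior at depth $r$. Apply Jensen's inequality to the bounded, convex, translation-invariant functional $f\mapsto\sup_t\int_t^{t+d}f$. Let $c\to\infty$, divide by $d$, and let $d\to0$.

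For $r=1$ the two densities are uniform, with independent Gamma(2) lengths $\ell,\tilde\ell$. Thus

$$\mathbb E\|\phi\|_\infty=\mathbb E\frac1{\max(\ell,\tilde\ell)}=2\int_0^\infty e^{-x}\bigl(1-(1+x)e^{-x}\bigr)dx=\frac12 .$$

This gives the second bound.

For $r=2$, unimodality and (5) give $2\,\mathbb E\|f_2\|_\infty=\mathbb E\int|f_2'|=\mathbb E|(\ln f_2)'(0)|$. Consider a child at $-y<0$ whose density is uniform on $[-y-E_1,-y+E_2]$. It contributes $1/(y+E_1)$ to this derivative if $y<E_2$, and nothing otherwise. Contributing children have intensity $e^{-y}\,dy$.

It follows that $(\ln f_2)'(0)=\Sigma-\tilde\Sigma$, where the two terms are independent. Each is a sum of a Poisson(1) number of independent copies of $1/\ell$, and so has mean $1$. Retaining one summand from each when both sums are nonempty gives

$$\mathbb E\|f_2\|_\infty=1-\mathbb E\min(\Sigma,\tilde\Sigma)\le1-\tfrac12(1-e^{-1})^2<0.8003 .\qquad∎$$

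Fix $\omega>0$ and a realization of $f,\tilde f$. Define

$$q(u)=\frac{\phi(u/\omega)}{\phi(0)},\qquad z=\omega a,\qquad \zeta=\frac{a\|f\|_\infty\|\tilde f\|_\infty}\omega,\qquad S=\frac12\int q(u)\sin|u|\,du .$$

Then $\mathbb E\sin(\omega|W_r|)=\mathbb E[S/z]$.

The function $q$ is log-concave, continuously differentiable and compactly supported. It has $q(0)=1$ and mass $z$ on each half-line. The tangent to $I$ at $\frac12$ dominates $I$ and is therefore nonnegative on $[0,1]$. Consequently $q\le2$, and $\theta=-q'(0)$ satisfies $|\theta|\le1/z$. Also $\zeta\ge1/(4z)$, because $\phi(0)\le\min(\|f\|_\infty,\|\tilde f\|_\infty)$.

**Claim 3.** *If $z\le5$, then $S\ge\min\{z^2/12,\ 1/6,\ (5.14-z)/3\}$.*

*Proof.* It suffices to prove the bound for $S_+=\int_0^\infty q(u)\sin u\,du$, since the other half-line is treated identically. Put $s=\sqrt{q(\pi)}$ and $P=\int_0^\pi q(u)\sin u\,du$.

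Log-concavity gives $q(u)+q(\pi-u)\ge2s$ on $[0,\pi]$. So $P\ge2s$, and the mass beyond $\pi$ is at most $z-\pi s$. It also gives $q(u+\pi)\le s^2q(u)$ for $u\ge0$, which lets us pair successive half-periods when $s\le1$. Hence

$$S_+\ge(2+\pi)s-z,\qquad\text{and}\qquad S_+\ge(1-s^2)P\ge2s(1-s^2)\ \text{ if }s\le1 .$$

There are four cases.

- If $s\ge1$, the first bound suffices.
- If $0.8\le s\le1$, the second gives $S_+\ge2.88(1-s)$. Adding twice this to the first gives $3S_+\ge5.14-z$.
- If $0.1\le s\le0.8$, the second gives $S_+\ge0.198$.
- If $s\le0.1$, the mass in $[0,\pi]$ is at least $0.99z$. Since $q\le2$, the integral $P$ is smallest when this mass is packed at the two ends. Thus $S_+\ge3.96\,(1-\cos(0.99z/4))\ge z^2/12$, using $1-\cos x\ge0.43x^2$ on $[0,1.25]$. ∎

**Claim 4.** *If $z\ge5$, then $S\ge-0.02$ and $S\ge0.034-0.058\,\zeta$.*

*Proof.* Let $\rho(u)=-\frac12\operatorname{sgn}(u)\,(q'(u)+\theta q(u))$. It is nonnegative by log-concavity. It has integral $1$, because $q(0)=1$ and the two half-lines have equal mass. Integration by parts gives

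$$\hat\rho:=\int\rho(u)e^{iu}du=1+(i-\theta)Y,\qquad Y=\frac12\int\operatorname{sgn}(u)q(u)e^{iu}du .$$

Since $S=\operatorname{Im}Y$ and $|\theta|\le0.2$,

$$S=\frac{1-\operatorname{Im}\bigl((\theta+i)\hat\rho\bigr)}{1+\theta^2}\ge\frac{1-1.02\,|\hat\rho|}{1+\theta^2}.\tag{12}$$

The first bound follows from $|\hat\rho|\le1$.

For the second, we bound $|\hat\rho|$ by total variation, in the manner of Ushakov (1999). Since $\phi$ is a convolution, $\mathrm{TV}(\phi')\le\mathrm{TV}(f)\mathrm{TV}(\tilde f)=4\|f\|_\infty\|\tilde f\|_\infty$. Thus $\mathrm{TV}(q')\le8\zeta$, while $\mathrm{TV}(q)\le4$. As $\rho=\frac12|q'+\theta q|$, we get $\mathrm{TV}(\rho)\le4\zeta+0.4$.

For $x\ge0$ we have $|\sin x|\le0.94x+0.014$, as one checks at $\cos x=0.94$. So the integral of $e^{iu}$ over an interval of length $l$ has modulus at most $0.94\,l+0.028$. Apply this to the components of $\{\rho>y\}$ and integrate over $y$. The number of components integrates to $\mathrm{TV}(\rho)/2$, so

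$$|\hat\rho|\le0.94+0.014\,(4\zeta+0.4).$$

The last numerator in (12) is therefore at least $0.03548-0.05712\,\zeta$. The denominator lies in $[1,1.04]$, and the second bound follows. ∎

We now average over $f$ and $\tilde f$.

*Case $\omega\ge2.2$.* The inequality $S\ge0.034-0.058\,\zeta$ holds for every $z$. For $z\le5$ it follows from Claim 3, because $\zeta\ge1/(4z)$ and $z^2/12+0.0145/z>0.034$. By Jensen's inequality and Claim 2,

$$\mathbb E\frac Sz\ge\frac{0.034}{2\omega}-\frac{0.058\cdot0.641}{\omega^2}\ge0 .$$

*Case $\omega\le2.2$.* We show that $S\ge\Pi$, where $\Pi=0.028\,(z-\omega/6)(2.2\,\omega-z)$.

If $z\ge5$, then $\Pi\le-0.028\cdot4.63\cdot0.16<-0.02$, and Claim 4 applies. If $z\le5$, then $S\ge0$, so we may assume $\Pi>0$. In that case $z<4.84$ and

$$\Pi\le0.028\,z(4.84-z)\le\min\{1/6,\ (5.14-z)/3\}.$$

Maximizing over $\omega/z$ also gives $\Pi\le0.028\cdot2.82\,z^2<z^2/12$. So Claim 3 gives $S\ge\Pi$.

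Finally, by Claim 2,

$$\mathbb E\frac Sz\ge0.028\,\omega\Bigl(2.2+\frac16-\mathbb Ea-\frac{2.2}6\,\mathbb E\frac1a\Bigr)\ge0.028\,\omega\Bigl(2.2+\frac16-2-\frac{2.2}6\Bigr)=0 .\qquad∎$$

## D. Proof of Proposition 2

A preference is implied by $h$ only if a monotone chain of observed comparisons joins the two outcomes. The probability of this increases with $M$, so in bounding it we may take $M=\lfloor\frac15N\ln N\rfloor$.

A given pair appears with probability at most $s=2M/\binom N2$. For large $N$, two given pairs appear in the same example with probability at most $8M/|G|\le s^2/M$. Take $l\le N$ distinct pairs, and sum over the ways in which $j$ couples of them can share examples. All $l$ appear with probability at most

$$s^l\sum_{j\ge0}\frac{(l^2/2M)^j}{j!}\le\bar s^{\,l},\qquad \bar s=se^{N/2M}=\Bigl(\frac45+o(1)\Bigr)\frac{\ln N}N .$$

Two given outcomes are joined by at most $\binom N{l-1}$ possible monotone chains of length $l$. Their order is therefore implied with probability at most $\bar s\,e^{N\bar s}=N^{-1/5+o(1)}$.

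With probability $1-o(1)$, then, no two outcomes of $g$ are comparable on the basis of $h$. Every ordering of the four then extends to a consistent ordering of $Z$, so the pessimistic forecast is permitted by Definition 3.

In one third of all games, one subgame contains Player 1's best and worst outcomes. The pessimist avoids that subgame. When $u_2=u_1$, entering it is the subgame perfect choice. ∎
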